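\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Her}{Her}
\DeclareMathOperator{\Mdet}{Mdet}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\ch}{ch}

\theoremstyle{plain}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Determinantal powers of real zero cubics]{Determinantal powers of real zero cubics: quaternions and periods}
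\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netzer and Thom showed that some power of every real zero quadric is the determinant of a monic hermitian pencil. We prove that the square of every real zero cubic in four variables is such a determinant. This completes the list of degrees and dimensions in which taking powers always works. In five variables we find an obstruction of arithmetic nature. On a certain nonempty open set of real zero cubics, a determinantal power exists if and only if a quotient of two periods of the associated cubic fourfold is rational, and its denominator determines exactly which exponents occur. The representable cubics are dense in this set and have measure zero, although every cubic in it has a generalized Clifford algebra with a tracial state. We also show that for cubics in at least five variables no semialgebraic necessary condition for a determinantal power is sufficient, even after passing to limits. In particular, a sums of squares decomposition of the Hermite matrix does not guarantee a trace on the Clifford algebra, which answers a question of Netzer and Thom.
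\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \emph{determinantal representation} of $p\in\R[x_1,\ldots,x_n]$ is an identity
$$p=\det(I+x_1M_1+\cdots+x_nM_n)$$
with complex hermitian matrices $M_i$. It forces $p$ to be a \emph{real zero polynomial}: $p(0)=1$, and the restriction of $p$ to each real line through the origin has real roots only. It also turns $S(p)$, the closure of the component of the origin in $\{p>0\}$, into a feasible set for semidefinite programming. A representation of a power $p^r$ serves both purposes equally well. We say that $p$ has a \emph{determinantal power} if some $p^r$ with $r\geq1$ has a representation, of whatever size. This paper is about the question which polynomials have one.

Helton and Vinnikov \cite{HV} proved that in two variables every real zero polynomial is itself a determinant. Br\"and\'en \cite{Br} found the first real zero polynomial without a determinantal power. Netzer and Thom \cite{NT1} showed that powers are needed already for quadrics, and that for quadrics they always suffice. Their tool is the \emph{generalized Clifford algebra} $\A(p)$. It is generated by self-adjoint elements $z_1,\ldots,z_n$, subject to
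$$\hat p(-a_1z_1-\cdots-a_nz_n,a_1,\ldots,a_n)=0\qquad(a\in\R^n),$$
where $\hat p$ is the homogenization of $p$. For irreducible $p$ of degree $d$, its finite dimensional $*$-representations give exactly the representations of size $rd$ of the powers $p^r$. A representation of this size makes the Hermite matrix of $p$ a sum of squares \cite{NPT}. Netzer and Thom asked whether, conversely, such a sum of squares yields at least a positive trace on $\A(p)$ with the appropriate moments \cite[Question 4]{NT2}.

Sums of squares obstructions rule out determinantal powers for certain polynomials with $n\geq3$ and $d\geq4$ (Saunderson \cite{Sa}), and for certain cubics with $n\geq 5$ (Blekherman, Kummer, Sanyal, Shu and Sun \cite{BKSSS}). We count affine variables, so $\hat p$ has $n+1$ of them. Cubics with $n=3$ do have determinantal powers, by work of Buckley and Ko\v sir \cite{BK}. This leaves cubics with $n=4$. Netzer \cite{Ne} recently constructed quaternionic representations for a class of such cubics with five real singular points. He deduced that $S(p)$ is a spectrahedron for all of them. Building on this, Cao and Wang \cite{CW} showed that all of them satisfy Saunderson's sums of squares condition. Our first result implies both statements.

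\begin{main}\label{A}
Every real zero cubic $p$ in four variables is the Moore determinant of a monic pencil of quaternionic hermitian $3\times3$ matrices. In particular, $p^2$ has a determinantal representation of size $6$.

Consequently, all real zero polynomials of degree $d$ in $n$ variables have a determinantal power if and only if $n\leq2$, or $d\leq2$, or $d=3$ and $n\leq4$.
\end{main}

Our main result concerns the first cubics outside of this list. The answer turns out to depend on more than inequalities.

\begin{main}\label{B}
In the space of polynomials $p\in\R[x_1,\ldots,x_5]$ of degree at most three with $p(0)=1$, there is a nonempty open set $U$ of real zero cubics, and a real analytic function $\theta\colon U\to(0,1)$ without critical points, such that for all $p\in U$ and $r\geq1$
$$p^r\text{ has a determinantal representation}\iff \frac r2\in\Z\ \text{ and }\ \frac r2\,\theta(p)\in\Z.$$
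The number $\theta(p)$ is a quotient of two periods of the smooth cubic fourfold $\{\hat p=0\}$. For every $p\in U$ the algebra $\A(p)$ has a tracial state.
\end{main}

So $p\in U$ has a determinantal power if and only if $\theta(p)$ is rational. These cubics form a dense set of measure zero in $U$, and the least exponent is twice the denominator of $\theta(p)$. The algebras $\A(p)$ resemble the rotation algebras in this respect. No closed necessary condition, such as a sums of squares condition, can detect the obstruction. It also disappears if the matrices need not be hermitian: every smooth cubic fourfold has an Ulrich bundle of rank six \cite{FK}, so that $p^6$ is then a determinant throughout $U$. The set $U$ lies close to the determinant of a symmetric $3\times3$ matrix. We do not estimate its size, and we claim no such criterion for all cubics.

One might hope that sums of squares at least describe the closure of the representable cubics, or the existence of infinite dimensional representations. This fails as well.

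\begin{main}\label{C}
Let $n\geq5$. Let $\mathcal T$ be a semialgebraic set of cubics in $n$ variables that contains every $p$ for which some $p^r$ has a determinantal representation of size $3r$. Then $\mathcal T$ contains a real zero cubic $p$ which has no determinantal power, and for which $-1$ is a sum of hermitian squares in $\A(p)$. Moreover, the closure of the set of cubics with a determinantal power is not semialgebraic.
\end{main}

All of these statements concern the polynomial and not only the set $S(p)$. For recent work on the latter, see \cite{KN,OA}.

The paper is organized as follows. Section \ref{four} proves Theorem \ref{A} by a continuity argument, of the kind used for plane curves in \cite{LP}. Pfaffian representations of smooth cubic threefolds over $\C$ are classical \cite{Be}; our point is definiteness. In Section \ref{near} we reduce the problem for cubics near the symmetric determinant to an equation for operator valued ternary forms. We use Kuranishi's method (see \cite{GM}), with estimates that do not depend on the matrix size. Section \ref{seven} reduces further to two equations in seven operators, and solves them. Theorem \ref{C} is proved in Section \ref{semi} and Theorem \ref{B} in Section \ref{periods}. The passage from cubics to ternary sextics also occurs in \cite[Theorem 2.5]{Ne}, for a different purpose. The relation between complex determinantal representations and Hodge classes on cubic fourfolds is well known, see \cite{Be,CFG,Ha}.

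We use the following result of Netzer and Thom \cite[Theorem 2.7]{NT1} several times, and call it the \emph{cone theorem}: if $p$ has a determinantal representation and $S(p)$ contains a full dimensional cone, then $p$ has one of size $\deg p$.

\section{Cubics in four variables}\label{four}

The Moore determinant $\Mdet$ is a cubic form on the $15$-dimensional real space $\Her_3(\mathbb H)$. Under $\mathbb H\subseteq \mathrm M_2(\C)$, its square becomes the ordinary determinant. Multiplication by a fixed unitary matrix identifies $\Her_3(\mathbb H)\otimes\C$ with the skew-symmetric $6\times6$ matrices, and $\Mdet$ with the Pfaffian. The partial derivatives of the Pfaffian are the Pl\"ucker quadrics $q_{ij}$. They generate the ideal of the Grassmannian $\mathrm{Gr}(2,6)$, whose coordinate ring is Gorenstein with Hilbert series $(1+6t+6t^2+t^3)/(1-t)^9$. In particular, the singular locus of the Pfaffian has codimension six in $\mathbb P^{14}$. By Bertini's theorem, a generic skew pencil in at most six variables has a smooth Pfaffian.

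\begin{lemma}\label{subm}
The map $M\mapsto\Pf M$, from skew $6\times6$ matrices of linear forms in $x_0,\ldots,x_4$ to cubic forms, is a submersion at every $M$ for which $\Pf M$ defines a smooth hypersurface.
\end{lemma}

\begin{proof}
The image of the differential is the cubic part of the ideal generated by the $q_{ij}(M)$. By smoothness these quadrics have no common zero in $\mathbb P^4$. The sum of $M(\C^5)$ and the cone over the Grassmannian has dimension at most $14$. Choose a skew matrix $M_5$ outside of it. Then the quadrics $q_{ij}(M+x_5M_5)$ have no common zero in $\mathbb P^5$. Hence
$$A=\C[x_0,\ldots,x_5]/(q_{ij}(M+x_5M_5))$$
is the quotient of the coordinate ring of the Grassmannian by a linear system of parameters. It is Gorenstein with Hilbert function $1,6,6,1$. The pairing $A_1\times A_2\to A_3$ is perfect, so $x_5A_2=A_3$. Thus $(A/x_5A)_3=0$, which is the claim.
\end{proof}

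\begin{proof}[Proof of Theorem \ref{A}]
Let $\mathcal F$ be the affine space of real cubic forms $h$ in $x_0,\ldots,x_4$ with $h(e)=1$, where $e=(1,0,0,0,0)$. Let $\mathcal Q\subseteq\mathcal F$ consist of all forms
$$\Mdet(x_0I+x_1M_1+\cdots+x_4M_4),\qquad M_i\in\Her_3(\mathbb H).$$
The coefficients of such a form bound the eigenvalues of the $M_i$. So $\mathcal Q$ is closed.

Let $\mathcal S\subseteq\mathcal F$ consist of the forms for which $t\mapsto h(x+te)$ has three distinct real roots, for all real $x\notin\R e$. By Nuij's theorem \cite{Nu}, $\mathcal S$ is open and connected, and its closure contains $\hat p$ for every real zero cubic $p$. A form in $\mathcal S$ has no real singular point in projective space. If it is singular at all, it therefore has two distinct conjugate singular points. Being singular at two given points imposes ten independent conditions, as one sees for two coordinate points, and pairs of points depend on eight parameters. So the singular forms have codimension at least two in $\mathcal S$. The set $\mathcal S^\circ$ of smooth forms in $\mathcal S$ is thus connected, and dense in $\mathcal S$.

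By Lemma \ref{subm}, every $h\in\mathcal F$ close to a point of $\mathcal Q\cap\mathcal S^\circ$ equals $\Mdet M$ for a quaternionic hermitian pencil with $M(e)$ close to $I$. Congruence by $M(e)^{-1/2}$ shows $h\in\mathcal Q$. So $\mathcal Q\cap\mathcal S^\circ$ is open. It is also nonempty. Indeed, a generic pencil with $M(e)$ positive definite has a smooth determinant, and we can normalize $M(e)=I$. A multiple eigenvalue of $M(x)$ with $x\notin\R e$ would give a nonzero point at which $M$ has quaternionic rank at most one, and that point would be singular. It follows that $\mathcal S^\circ\subseteq\mathcal Q$, and hence $\overline{\mathcal S}\subseteq\mathcal Q$.

The other positive cases of the classification are in \cite{HV} and \cite[Theorem 5.3]{NT1}. Theorem \ref{C} gives counterexamples for $d=3$, $n\geq5$. For $d\geq4$ and $n\geq3$, Saunderson \cite[Proposition 4.7, Theorem 4.14]{Sa} provides a form $h$ of degree $d$ in $n+1$ variables, hyperbolic in a direction $e$, no power of which is the determinant of a homogeneous symmetric pencil that is definite at $e$. The same then holds for hermitian pencils, by doubling. Take a hyperplane $L\not\ni e$ meeting the interior of the hyperbolicity cone, and put $p(x)=h(e+x)/h(e)$ for $x\in L$. Then $S(p)$ contains a full dimensional cone. By the cone theorem, $p$ has no determinantal power.
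\end{proof}

\begin{remark}
The square cannot be omitted. A $3\times3$ determinant in five homogeneous variables is singular, since the matrices of rank at most one have codimension four. So if $\hat p$ is smooth and $S(p)$ contains a full dimensional cone, $p$ itself has no representation.
\end{remark}

\section{Cubics close to the symmetric determinant}\label{near}

Let $X$ be the generic symmetric $3\times3$ matrix and $X^\#$ its adjugate. Write $R_j$ for the complex forms of degree $j$ in the entries of $X$, and $W_j$ for those in $v=(v_1,v_2,v_3)$. For $G\in R_3$ let $G^\flat\in W_6$ be the form $G(vv^t)$. For $f\in W_3$ let $w_f\in R_1^3$ be determined by $w_f(vv^t)=\frac13\nabla f(v)$. We denote by $[w]$ the skew matrix of the map $y\mapsto w\times y$.

Put $q=v_1^2+v_2^2+v_3^2$ and
$$f_j=v_j(2q-5v_j^2),\qquad G_0=\sum_{j=1}^3w_{f_j}^tXw_{f_j},\qquad G_1=2\det(w_{f_1},w_{f_2},w_{f_3}).$$
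Then $G_0^\flat=f_1^2+f_2^2+f_3^2$. Define a functional $\ell$ on $W_6$ by
$$\ell(v_i^6)=\tfrac8{150},\qquad\ell(v_i^4v_j^2)=\tfrac6{150}\quad(i\neq j),\qquad\ell(v_1^2v_2^2v_3^2)=\tfrac3{150},$$
and by zero on all other monomials. It is one of the supporting functionals of the cone of sums of squares studied by Blekherman \cite{Bl}.

\begin{lemma}\label{data}
The $f_j$ have no common zero in $\C^3\setminus\{0\}$, the functional $\ell$ vanishes on $\sum_jf_jW_3$, and $\ell(G_1^\flat)=1$. There are real cubics $u_1,\ldots,u_7$ with $\ell(u_ku_l)=\delta_{kl}$, such that $\bigoplus_jW_{3j}$ is a free $\C[f_1,f_2,f_3]$-module with basis $1,u_1,\ldots,u_7,G_1^\flat$.
\end{lemma}

\begin{proof}
At a common zero each $v_j^2$ equals $0$ or $\frac25q$. Summing gives $q=0$, and so $v=0$. The bilinear form $150\,\ell(ff')$ is block diagonal in the monomial basis. It has the entry $3$ at $v_1v_2v_3$, and the block
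$$\begin{pmatrix}8&6&6\\6&6&3\\6&3&6\end{pmatrix}$$
at each triple $v_i^3,v_iv_j^2,v_iv_k^2$. This block is positive semidefinite, with kernel spanned by $(-3,2,2)$, which is $f_i$. Take for the $u_k$ an orthonormal basis of a complement of the kernel.

Let $e_2,e_3$ be the elementary symmetric functions in the $v_j^2$. The Jacobian determinant of the $f_j$ is $-675e_3+210qe_2-36q^3$, and $G_1^\flat$ is $\frac2{27}$ times this form. The values of $150\,\ell$ at $e_3,qe_2,q^3$ are $3,45,150$. This gives $\ell(G_1^\flat)=1$. The last claim holds since the $f_j$ form a regular sequence, whose quotient ring has Hilbert function $1,3,6,7,6,3,1$.
\end{proof}

For small $\eps>0$ and $G$ in a bounded subset of $R_3$ we consider
$$h_{\eps,G}=\det X-\eps^2G_0-\eps^3G,\qquad s(G)=\ell(G^\flat).$$
Until Section \ref{periods}, $G$ is real. Identify $\R^5$ with the hyperplane $\{X_{11}=2X_{22}\}$, and put $p_{\eps,G}(x)=h_{\eps,G}(I+x)/h_{\eps,G}(I)$ for $x\in\R^5$.

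Two of these cubics have explicit representations. Let $\sigma_j$ be the Pauli matrices, with $\sigma_1\sigma_2\sigma_3=i$. The $i\sigma_j$ are imaginary quaternions, so that
$$M_\pm=X\otimes1\pm i\eps\sum_j[w_{f_j}]\otimes\sigma_j$$
are quaternionic hermitian pencils. Expanding the formula
$$\Mdet M=M_{11}M_{22}M_{33}-\sum_{\text{cyclic}}M_{11}|M_{23}|^2+2\operatorname{Re}(M_{12}M_{23}M_{31})$$
gives $\Mdet M_\pm=h_{\eps,\pm G_1}$. Let $N_\pm$ be the quaternionic adjugates. They are polynomial in $\eps$, and satisfy $M_\pm N_\pm=N_\pm M_\pm=h_{\eps,\pm G_1}$.

\begin{definition}
A \emph{factorization} of a real cubic $h\in R_3$ on a Hilbert space $K\neq0$ is a pair $M\in R_1\otimes B(K)$, $N\in R_2\otimes B(K)$ with self-adjoint coefficients, such that $MN=NM=h$ and $M(I)=1$.
\end{definition}

\begin{lemma}\label{fact}
Let $\eps$ be small, $h=h_{\eps,G}$ and $p=p_{\eps,G}$. A unital $*$-representation of $\A(p)$ on a Hilbert space yields a factorization of $h$ on that space. If $p^r$ has a determinantal representation of any size, then $h$ has a factorization on $\C^{3r}$.
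\end{lemma}

\begin{proof}
Put $M(x_0I+x)=x_0+\sum x_iz_i$. The relations of $\A(p)$ say that dividing $h(x_0I+x)$ by $M$, as a polynomial in $x_0$, leaves no remainder. The quotient $N$ is a real polynomial in $x_0$, $x$ and $\sum x_iz_i$. This proves the first claim. Our hyperplane contains the positive definite matrix $\operatorname{diag}(2,1,1)$, so $S(p)$ contains a full dimensional cone when $h$ is close to $\det$. By the cone theorem, a representation of $p^r$ can be taken of size $3r$. It then defines a representation of $\A(p)$, by \cite[Theorem 4.3]{NT1}.
\end{proof}

All estimates below follow one convention. If $V$ is a finite dimensional space with a fixed basis, we norm $V\otimes B(K)$ by the largest operator norm of a coefficient. Linear and bilinear maps between such spaces $V$ extend to the tensor products, with bounds independent of $K$. Implied constants, and the meaning of ``small $\eps$'', may depend on bounds for parameters such as $G$, \emph{but never on $K$}.

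Let $\LL^{2j}$ be the space of block diagonal matrices with two blocks in $\mathrm M_3(R_{3j})$. Let $\LL^{2j+1}$ be the space of block off-diagonal matrices with upper block in $\mathrm M_3(R_{3j+1})$ and lower block in $\mathrm M_3(R_{3j+2})$. Their sum $\LL$ is a graded algebra. It carries an involution $\dagger$ and contains an element $D=D^\dagger$, given by
$$\begin{pmatrix}P&A\\B&Q\end{pmatrix}^\dagger=\begin{pmatrix}Q^*&A^*\\B^*&P^*\end{pmatrix},\qquad D=\begin{pmatrix}0&X\\X^\#&0\end{pmatrix}.$$
Since $D^2=\det X$ is central, $\dd\phi=D\phi-(-1)^j\phi D$ for $\phi\in\LL^j$ defines a differential. The identity $X[Xw]=[w]X^\#$ and its transpose show that
$$\iota(f)=\begin{pmatrix}0&i[w_f]\\-i[Xw_f]&0\end{pmatrix}\qquad(f\in W_3)$$
is a cocycle.

\begin{lemma}\label{coh}
\begin{itemize}
\item[(i)] The map $\iota$ induces an isomorphism $W_3\to H^1(\LL)$.
\item[(ii)] There is an isomorphism $H^2(\LL)\to W_6$ that sends each scalar $G\in R_3$ to $-G^\flat$, and $\iota(f)\iota(f')$ to $ff'$.
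\item[(iii)] There is a linear map $\pi_3\colon\LL^3\to W_9$ that vanishes on coboundaries and sends $\iota(f)G$ to $-fG^\flat$.
\end{itemize}
\end{lemma}

\begin{proof}
At $X=vv^t\neq0$ we have $D^2=0$, and the homology of $D$ is $\C^3/\C v\oplus v^\perp$. Cocycles act on this space, and coboundaries act as zero. The map $[v]\colon\C^3/\C v\to v^\perp$ is bijective. At this point $Xw_f=f(v)v$, and $[v][w_f]=-f(v)$ on $v^\perp$. Hence $\iota(f)$ acts as $f(v)T_v$, where $T_v$ is independent of $f$ and $T_v^2=-1$. This proves injectivity in (i). It also shows that $\sum\iota(f^{(k)})G^{(k)}$ can be a coboundary only if $\sum f^{(k)}G^{(k)\flat}=0$, which gives (iii).

For surjectivity in (i), take a cocycle with blocks $A,B$. Then $AX^\#+XB=0$, so $A$ determines $B$. Where $X$ has rank two, $X^\#$ has rank one and $X^\#AX^\#=0$. So $\tr(X^\#A)=0$ there. The symmetric part of $A$ is thus a linear vector field tangent to $\{\det=0\}$. Its flow preserves the singular locus, which is the cone over the Veronese surface. It therefore has the form $PX+XP^t$. The upper blocks of coboundaries are the matrices $XQ-PX$. They include these symmetric ones, and also the eight-dimensional space of skew matrices $PX-XP^t$. The skew matrices of linear forms have dimension $18$, so $\dim H^1(\LL)\leq10=\dim W_3$.

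For (ii), let $\operatorname{diag}(P,Q)$ be a cocycle. Then $PX=XQ$, so $P$ induces an endomorphism of $\operatorname{coker}X$. This module is torsion free of rank one over the normal domain $\C[X]/(\det)$, so the endomorphism is a scalar $G\in R_3$. Hence $P=G+XB$ and $Q=G+BX$ for some $B$, and the cocycle is cohomologous to $G$. If $G$ is a coboundary, then $G^\flat=0$ by the first paragraph. Conversely, the partial derivatives of $\det$ generate the ideal of the Veronese surface. So $G^\flat=0$ implies $G=\sum l_k\partial_k\det=\dd(\sum l_k\partial_kD)$, with linear forms $l_k$. Finally, $G\mapsto G^\flat$ is onto, and $\iota(f)\iota(f')$ acts as $-f(v)f'(v)$.
\end{proof}

Put $\iota_1=\iota$, and choose a real linear map $\iota_2\colon W_6\to R_3\subseteq\LL^2$ with $(\iota_2g)^\flat=-g$. Choose $\dagger$-stable complements of the cocycles in $\LL$. Inverting $\dd$ on them, we obtain maps $\kappa\colon\LL^j\to\LL^{j-1}$, and $\pi_j\colon\LL^j\to W_{3j}$ for $j=1,2$, such that
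$$1=\iota_j\pi_j+\dd\kappa+\kappa\dd\ \text{ on }\LL^j,\qquad\kappa\dd\kappa=\kappa,\qquad\kappa\iota_j=0,\qquad\pi_j\dd=0.$$
The maps $\iota_j$, $\pi_j$ and $\kappa|_{\LL^2}$ respect the involutions, and $\kappa|_{\LL^1}$ does so up to the sign $-1$.

Write $g=\eps^2G_0+\eps^3G$. For $F$ in a bounded subset of $W_3\otimes B(K)$, the contraction principle gives a unique solution $\alpha\in\LL^1\otimes B(K)$ of
\begin{equation}\label{fix}
\alpha=\eps\,\iota(F)-\kappa(\alpha^2+g)
\end{equation}
in a fixed small ball. Put $\Phi(F)=\eps^{-2}\pi_2(\alpha^2+g)$. This map is holomorphic in $F$ and continuous in $G$, and it preserves self-adjointness. Substituting \eqref{fix} into itself gives
\begin{equation}\label{Phi}
\Phi(F)=F^2-G_0^\flat+\eps\bigl(\Psi(F)-G^\flat\bigr)+O(\eps^2).
\end{equation}
Here $\Psi(F)=-\pi_2\{\iota F,\kappa((\iota F)^2+G_0)\}$, where braces denote the anticommutator. So $\Psi$ is an odd noncommutative polynomial in the coefficients of $F$. By the Cauchy estimates, the remainder in \eqref{Phi} also has Lipschitz constant $O(\eps^2)$.

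For $K=\C^2\otimes(K_+\oplus K_-)$ we put
$$J=1_{K_+}\oplus-1_{K_-},\qquad F_J=\sum_jf_j\,\sigma_j\otimes J.$$
Note that $X\otimes1+i\eps[w_{F_J}]=(M_+\otimes1_{K_+})\oplus(M_-\otimes1_{K_-})$.

\begin{proposition}\label{first}
Let $\eps$ be small.
\begin{itemize}
\item[(i)] $[F,\Phi(F)]=O(\eps\|\Phi(F)\|)$.
\item[(ii)] Suppose that $F$ is self-adjoint, $\Phi(F)=0$ and $\dim K=r<\infty$. Then there are self-adjoint $M,N$ with $MN=NM=h_{\eps,G}$ and $M=X\otimes1+i\eps[w_F]+O(\eps^2)$, and $p_{\eps,G}^r$ has a determinantal representation of size $3r$.
\item[(iii)] Every factorization $(M,N)$ of $h_{\eps,G}$ acts on a space $\C^3\otimes K$. There are an invertible $T$ and a self-adjoint $F=O(1)$ with $\Phi(F)=0$ and $T^*MT=X\otimes1+i\eps[w_F]+O(\eps^2)$.
\item[(iv)] $\ell(\Psi(F_J))=1\otimes J$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Put $\Omega=(D+\alpha)^2-h_{\eps,G}=\dd\alpha+\alpha^2+g$. It commutes with $D+\alpha$, so $\dd\Omega=-[\alpha,\Omega]$. By \eqref{fix} we have $\kappa\Omega=0$. Therefore $\Omega=\eps^2\iota_2\Phi-\kappa[\alpha,\Omega]$, and
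\begin{equation}\label{Om}
\Omega=\eps^2\iota_2\Phi+O(\eps^3\|\Phi\|).
\end{equation}
Now $0=\pi_3[\alpha,\Omega]=\eps^3[F,\Phi]+O(\eps^4\|\Phi\|)$.

(ii) By \eqref{Om} we have $\Omega=0$. Let $M,N$ be the blocks of $D+\alpha$. The cubic $h_{\eps,G}$ is irreducible, being close to $\det$. So $\det M$ is a constant multiple of $h_{\eps,G}^r$. Since $M(I)$ is positive definite, a congruence makes the pencil monic.

(iii) We first show that $(M,N)$ is uniformly close to $(X\otimes1,X^\#\otimes1)$. Consider any sequence of factorizations on spaces $K_m$, with $\eps_m\to0$. For real $X$, the spectrum of $M(X)$ consists of roots of $t\mapsto h(X-tI)$. So the coefficients of $M$ stay bounded. So do those of $N$, since $N=hM^{-1}$ near $X=I$. We obtain a factorization of $\det$ in the $C^*$-algebra $\prod B(K_m)/\bigoplus B(K_m)$.

In this algebra the spectrum of $M(X)$ consists of eigenvalues of $X$. Hence $M$ takes three rank one projections with sum $I$ to projections with sum $1$, which are then mutually orthogonal. This implies $M(X^2)=M(X)^2$. It follows that $E_{ii}=M(e_{ii})$ and $E_{ij}=E_{ii}M(e_{ij}+e_{ji})E_{jj}$ are matrix units, with $M(X)=\sum X_{ij}E_{ij}$. Matrix units lift to $B(K_m)$ for large $m$. So for small $\eps$ the space is $\C^3\otimes K$, and $M,N$ are the blocks of $D+\alpha$, where $\alpha=\alpha^\dagger$ tends to zero uniformly as $\eps\to0$.

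Next take $\beta\in\kappa(\LL^1)\otimes B(K)$ with $\beta^\dagger=-\beta$. Conjugating $D+\alpha$ by $e^\beta$ changes $M$ by a congruence. It replaces $\kappa\alpha$ by $\kappa\alpha-\beta+O(\|\beta\|(\|\alpha\|+\|\beta\|))$. By the contraction principle, some $\beta=O(\|\kappa\alpha\|)$ makes this zero. So we may assume $\kappa\alpha=0$. Since $\dd\alpha=-(\alpha^2+g)$, we get $\alpha=\iota(E)-\kappa(\alpha^2+g)$, with $E=\pi_1\alpha$ small and self-adjoint. Moreover
$$0=\pi_2(\alpha^2+g)=E^2+O(\|E\|^3+\eps^2).$$
Evaluation at real unit vectors shows $\|E\|^2=O(\|E^2\|)$. Hence $E=O(\eps)$, and $F=E/\eps$ has the required properties.

(iv) As $\Psi$ is an odd polynomial, it suffices to treat $K_+=\C$, $K_-=0$. Apply the preceding paragraph to $(M_+,N_+)$, with $G=G_1$. The term of order $\eps$ in $\alpha$ is a cocycle, so it is determined by its upper block. Thus $\alpha=\eps\iota(F_J)+O(\eps^2)$ and $\beta=O(\eps^2)$. We obtain a zero $F=F_J+O(\eps)$ of $\Phi$. By Lemma \ref{data}, $\ell(F^2-G_0^\flat)=\ell((F-F_J)^2)=O(\eps^2)$. Now \eqref{Phi} gives $\ell(\Psi(F_J))=\ell(G_1^\flat)=1$.
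\end{proof}

Part (iv) is the source of the obstruction. The forms $\pm\sum f_j\sigma_j$ have the same square, but the next term of the equation distinguishes them.

\section{Two equations in seven operators}\label{seven}

We now show that factorizations of $h_{\eps,G}$ are governed by the equations
\begin{equation}\label{kron}
\sum_{k=1}^7\xi_k^*\xi_k=(s-1)1_{K_+},\qquad\sum_{k=1}^7\xi_k\xi_k^*=(s+1)1_{K_-}
\end{equation}
for operators $\xi_k\colon K_+\to K_-$, where $s=s(G)$. If $K_+$ and $K_-$ have finite dimensions $a$ and $b$, comparing traces gives $s=(a+b)/(a-b)$. This is where rationality enters.

\begin{proposition}\label{nec}
Suppose that $\eps_m\to0$ and $G^{(m)}\to G$, and that each $h_{\eps_m,G^{(m)}}$ has a factorization $(M_m,N_m)$.
\begin{itemize}
\item[(i)] Up to congruence, $M_m=(M_+\otimes1_{K_+})\oplus(M_-\otimes1_{K_-})+o(\eps_m)$, where $K_\pm$ depend on $m$.
\item[(ii)] For $s=s(G)$, the equations \eqref{kron} have a solution on two Hilbert spaces that are not both zero.
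\end{itemize}
\end{proposition}

\begin{proof}
We drop the index $m$. Write the form from Proposition \ref{first}(iii) as $F=\sum f_j\Gamma_j+\sum u_kY_k$. It satisfies $F^2=\sum f_j^2+O(\eps)$. Applying $\ell$ gives $\sum Y_k^2=O(\eps)$, so $Y_k=O(\eps^{1/2})$. The forms $f_if_j$ $(i\leq j)$ and $f_ju_k$ are linearly independent by Lemma \ref{data}. Hence
$$\{\Gamma_i,\Gamma_j\}=2\delta_{ij}+O(\eps),\qquad\{\Gamma_j,Y_k\}=O(\eps).$$
Pass to the algebra of bounded sequences modulo null sequences. There the $\Gamma_j$ define a representation of the Clifford algebra $\mathrm M_2(\C)\oplus\mathrm M_2(\C)$. This representation lifts for large $m$, so $\Gamma_j=\sigma_j\otimes J+o(1)$. Thus $F=F_J+o(1)$, which proves (i).

In the same quotient algebra, the elements $y_k=\eps^{-1/2}Y_k$ anticommute with the $\Gamma_j$, and hence with $J=-i\Gamma_1\Gamma_2\Gamma_3$. Apply $\eps^{-1}\ell$ to \eqref{Phi} and use Proposition \ref{first}(iv). This gives $\sum y_k^2=s-J$. Represent the algebra on a Hilbert space, and take for $\xi_k$ the block of $y_k$ that maps the positive eigenspace of $J$ to the negative one.
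\end{proof}

For the converse we need a perturbed version of \eqref{kron}. From now on $K_+=\C^a$ and $K_-=\C^b$, and we write $M_{a,b}=M_+^{\oplus a}\oplus M_-^{\oplus b}$.

\begin{proposition}\label{suf}
For small $\eps$ there are hermitian matrices $e_\pm=O(\eps^{1/2})$, depending continuously on bounded $\xi$ and $G$, with the following property. If
\begin{equation}\label{pert}
\sum_k\xi_k^*\xi_k=s-1+e_+,\qquad\sum_k\xi_k\xi_k^*=s+1+e_-
\end{equation}
holds with $s=s(G)$, then $\Phi$ has a self-adjoint zero $F=F_J+O(\eps^{1/2})$. All bounds are independent of $a$ and $b$.
\end{proposition}

\begin{proof}
Put $\Gamma_j=\sigma_j\otimes J$. The formula $\delta\phi=F_J\phi-(-1)^j\phi F_J$ for $\phi\in W_{3j}\otimes B(K)$ defines a differential, since $F_J^2=G_0^\flat$ is central. Let $\mathbb E$ be the map $\ell$, followed by averaging over conjugation by the finite group that the $\Gamma_j$ generate. It takes values in their commutant $1\otimes(\mathrm M_a(\C)\oplus\mathrm M_b(\C))$.

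We claim that a cocycle $\phi\in W_6\otimes B(K)$ with $\mathbb E\phi=0$ is a coboundary. The basis of Lemma \ref{data} splits the complex into nine summands $\C[f_1,f_2,f_3]\otimes B(K)$. On each of them let $\lambda\phi=\sum_i\Gamma_i\,\partial\phi/\partial f_i$. If $\phi\in W_{3j}\otimes B(K)$ has degree $m$ in the $f_i$, the Clifford relations give
$$(\delta\lambda+\lambda\delta)\phi=(2m+3)\phi-(-1)^j\sum_i\Gamma_i\phi\Gamma_i.$$
This operator commutes with $\delta$, and it is invertible for $m\geq1$. So all cocycles with $m\geq1$ are coboundaries. In $W_6\otimes B(K)$ only the cocycles $G_1^\flat z$ remain. For these $z$ commutes with the $\Gamma_i$, and so $z=\mathbb E(G_1^\flat z)$. As $\mathbb E$ vanishes on the other summands, the claim follows.

Let $\kappa'$ be the Moore--Penrose inverse of $\delta\colon W_3\otimes B(K)\to W_6\otimes B(K)$, for the monomial bases and the Hilbert--Schmidt product. It preserves self-adjointness and satisfies $\kappa'\delta\kappa'=\kappa'$. By the claim, $\phi\mapsto(\kappa'\phi,\delta\phi,\mathbb E\phi)$ is injective. On each of the four blocks $\mathrm M_2(\C)\otimes\operatorname{Hom}(K_\pm,K_\pm)$ of $B(K)$, these three maps are fixed linear maps tensored with the identity of the second factor. So uniformly in $a,b$ we have $\|\kappa'\|=O(1)$ and
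\begin{equation}\label{inj}
\|\phi\|=O(\|\kappa'\phi\|+\|\delta\phi\|+\|\mathbb E\phi\|).
\end{equation}

Now put
$$Y=\sum_ku_k\;1\otimes\begin{pmatrix}0&\xi_k^*\\\xi_k&0\end{pmatrix},\qquad F=F_J+\eps^{1/2}Y+Z.$$
Since $\delta Y=0$, we have $\Phi(F)=\delta Z+\Theta(Z)$ with
$$\Theta(Z)=(\eps^{1/2}Y+Z)^2+\eps(\Psi(F)-G^\flat)+O(\eps^2).$$
On the ball $\|Z\|\leq\eps^{1/2}$, the map $-\kappa'\Theta$ is a contraction. Its fixed point $Z=O(\eps)$ is self-adjoint and continuous in $(\xi,G)$, and it satisfies $\kappa'\Phi(F)=0$. Proposition \ref{first}(i) gives $\delta\Phi(F)=O(\eps^{1/2}\|\Phi(F)\|)$. By \eqref{inj}, $\Phi(F)$ therefore vanishes as soon as $\mathbb E\Phi(F)$ does. Finally, Proposition \ref{first}(iv) shows
$$\eps^{-1}\mathbb E\Phi(F)=\Bigl(\sum_k\xi_k^*\xi_k\Bigr)\oplus\Bigl(\sum_k\xi_k\xi_k^*\Bigr)+J-s(G)+O(\eps^{1/2}).$$
Define $-(e_+\oplus e_-)$ to be the remainder term.
\end{proof}

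Let $a>b\geq1$ be integers and $s_0=(a+b)/(a-b)$. We call $(a,b)$ \emph{balanced} if $3\leq s_0\leq4$, and \emph{exceptional} if $a^2+b^2-7ab=1$. There are infinitely many exceptional pairs: start with $(7,1)$ and iterate $(a,b)\mapsto(7a-b,a)$. They are coprime and satisfy $1<s_0<3/\sqrt5$.

We have to solve \eqref{pert} for all balanced pairs with one and the same $\eps$. The proof combines the moment map description of stable quiver representations \cite{Ki} with the expansion property of generic ones, as in \cite{Re}.

\begin{lemma}\label{brouwer}
Let $(a,b)$ be balanced or exceptional. There is some $\eta_0>0$, the same for all balanced pairs, such that the following holds for $0<\eta\leq\eta_0$. Let $e_\pm$ be hermitian matrices of norm at most $\eta$, depending continuously on $(\xi,s)$ in the region $\max_k\|\xi_k\|\leq3$, $|s-s_0|\leq5\eta$. Then \eqref{pert} has a solution in this region.
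\end{lemma}

\begin{proof}
Fix a generic tuple $\xi^0$. Suppose that all $\xi_k^0$ map a subspace of $\C^a$ of dimension $xa$ into a subspace of $\C^b$ of dimension $yb$. For given subspaces this imposes $7abx(1-y)$ linear conditions, while the pairs of subspaces form a variety of dimension $a^2x(1-x)+b^2y(1-y)$. By genericity the second number is at least the first. With $z=y-x$ this reads
$$z\bigl(a^2x+b^2(1-y)\bigr)\geq(7ab-a^2-b^2)\,x(1-y).$$
Put $m=(ax+by)/(a+b)$. We claim that
\begin{equation}\label{exp}
z\geq c\,m(1-m)
\end{equation}
for a constant $c>0$, with $c=\frac12$ for balanced pairs.

Note that $z<0$ implies $x(1-y)>0$. For a balanced pair we have $a\leq2b$, and hence $a^2+b^2\leq3ab$. So $z\geq x(1-y)\geq0$, and
$$m(1-m)\leq y(1-x)=x(1-y)+z\leq2z.$$
For an exceptional pair, $z<0$ would imply $z\leq-1/(ab)$. The left hand side of the inequality would then be at most $-2\sqrt{x(1-y)}<-x(1-y)$, a contradiction. By coprimality, $z=0$ occurs only for $m\in\{0,1\}$. As there are finitely many values of $(x,y)$, this proves \eqref{exp}. Put $c'=abc/(a^2-b^2)$. For balanced pairs $c'\geq\frac13$. We take $\eta_0=\frac17\min(c',\frac13)$.

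Extend $e_\pm$ to all $\xi$ by radial retraction. This creates no new solutions, since \eqref{pert} implies $\|\xi_k\|<3$. For hermitian $A,B$ with $\tr A+\tr B=0$, put $\xi_k=e^B\xi_k^0e^{-A}$ and
$$\Lambda_+=s-1+e_+-\sum_k\xi_k^*\xi_k,\qquad\Lambda_-=\sum_k\xi_k\xi_k^*-s-1-e_-.$$
Write $\xi^0$ in eigenbases of $A$ and $B$, with eigenvalues $\alpha_j$ and $\beta_i$, and let $\nu=\sum|\alpha_j|+\sum|\beta_i|$. Up to an error of at most $6\eta\nu$, the number $\tr(A\Lambda_+)+\tr(B\Lambda_-)$ equals
\begin{equation}\label{pair}
\sum_{i,j,k}(\beta_i-\alpha_j)e^{2(\beta_i-\alpha_j)}|\xi^0_{k,ij}|^2+(s_0-1)\tr A-(s_0+1)\tr B.
\end{equation}
We show that it is positive for all large $\nu$.

Otherwise take a sequence of counterexamples with $\nu\to\infty$, such that the eigenbases converge and $(A,B)/\nu\to(A',B')$. The triple sum in \eqref{pair} is at most $O(\nu)$, and each of its terms is bounded below. So in the limit $\xi^0_{k,ij}\neq0$ implies $\beta_i'\leq\alpha_j'$. Thus $\xi^0$ maps the spectral subspace $\{A'\leq t\}$ into $\{B'\leq t\}$, for every $t$. Let $x(t),y(t),m(t)$ be the corresponding numbers. By \eqref{exp},
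\begin{align*}
(s_0-1)\tr A'-(s_0+1)\tr B'&=\frac{2ab}{a-b}\int(y-x)\,dt\\
&\geq\frac{2abc}{a-b}\int m(1-m)\,dt\ \geq\ c'.
\end{align*}
For the last step, let $\mu,\mu'$ be independent random eigenvalues of $A'\oplus B'$. They have mean zero and distribution function $m$. The integral is half the mean of $|\mu-\mu'|$. By Jensen's inequality it is at least half the mean of $|\mu|$, which is $1/(2(a+b))$. Since $c'>6\eta$, we have reached a contradiction.

Furthermore,
$$\tr\Lambda_++\tr\Lambda_-=(a-b)(s-s_0)+\tr e_+-\tr e_-$$
has the sign of $s-s_0$ when $|s-s_0|=5\eta$, because $s_0\leq4$. Consider the product of a large euclidean ball in the hyperplane $\tr A+\tr B=0$ with the interval $|s-s_0|\leq5\eta$. The projection of $(\Lambda_+,\Lambda_-)$ to the hyperplane, together with its total trace, is a vector field on this product that points outwards along the boundary. By Brouwer's theorem it has a zero, and there $\Lambda_\pm=0$.
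\end{proof}

\begin{corollary}\label{exist}
Let $(a,b)$ be balanced or exceptional, and let $G$ be real with $s(G)=s_0$. For small $\eps$ there is a real $t=O(\eps^{1/2})$ such that $p_{\eps,G+tG_1}^{2(a+b)}$ has a determinantal representation of size $6(a+b)$. It comes from a pair with $MN=NM=h_{\eps,G+tG_1}$ and $M=M_{a,b}+O(\eps^{3/2})$. All of this is uniform over balanced pairs and bounded $G$.
\end{corollary}

\begin{proof}
We have $s(G+tG_1)=s_0+t$. Apply Lemma \ref{brouwer} to the matrices from Proposition \ref{suf}, with $\eta$ a suitable multiple of $\eps^{1/2}$. Then use Proposition \ref{first}(ii).
\end{proof}

\section{Semialgebraic conditions do not suffice}\label{semi}

The following reflection argument is adapted from work on sums of projections \cite{KRS}.

\begin{lemma}\label{refl}
There are only countably many $s\in(1,3/\sqrt5)$ for which \eqref{kron} has a solution on Hilbert spaces that are not both zero.
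\end{lemma}

\begin{proof}
As $s>1$, both spaces are nonzero. After rescaling, $\sum\xi_k^*\xi_k=1$ and $\sum\xi_k\xi_k^*=\lambda$, where $\lambda=(s+1)/(s-1)$ exceeds the larger root $\lambda_\infty$ of $\lambda^2-7\lambda+1$. The $\xi_k$ define an isometry $K_+\to K_-^7$. Let $K'$ be the orthogonal complement of its range. Let $\zeta_k\colon K_-\to K'$ be the $k$-th inclusion followed by the orthogonal projection. Then
$$\sum_k\zeta_k^*\zeta_k=7-\lambda,\qquad\sum_k\zeta_k\zeta_k^*=1.$$
So $\lambda\leq7$. If $\lambda<7$, we obtain a new solution with parameter $1/(7-\lambda)>\lambda$. This map has no fixed point above $\lambda_\infty$, so the process must stop. Hence some iterate of $\lambda$ equals $7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
Let first $n=5$. We may assume that $\mathcal T$ consists of real zero polynomials, as this condition is semialgebraic. Let $\Sigma$ be the set of $s$ for which $(0,s)$ lies in the closure of
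$$\{(\eps,s')\mid\eps>0,\ 1\leq s'\leq2,\ p_{\eps,s'G_1}\in\mathcal T\}.$$
This set is semialgebraic. By Corollary \ref{exist} for exceptional pairs, it contains infinitely many points of $(1,3/\sqrt5)$, and hence a whole subinterval. By Lemma \ref{refl}, we can choose $s\in\Sigma$ for which \eqref{kron} has no nonzero solution. Take $p_m=p_{\eps_m,s_mG_1}\in\mathcal T$ with $(\eps_m,s_m)\to(0,s)$.

By Proposition \ref{nec}(ii), for all large $m$ no $h_{\eps_m,G}$ with $\|G-s_mG_1\|<1/m$ has a factorization. By Lemma \ref{fact}, $\A(p_m)$ has no representation on a Hilbert space. So $-1$ is a sum of hermitian squares in it, by the separation argument in \cite[proof of Theorem 3.1]{NT2}. Lemma \ref{fact} also shows that no cubic in a whole neighborhood of $p_m$ has a determinantal power. In particular, $\mathcal T$ cannot be the closure of the set of cubics that have one.

For $n>5$, intersect $\mathcal T$ with the cubics that involve only $x_1,\ldots,x_5$. Setting the other variables to zero preserves determinantal powers, and the Clifford algebra in five variables maps unitally to the one in $n$ variables. So both conclusions carry over.
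\end{proof}

\begin{corollary}
There is a real zero cubic $p$ in five variables whose Hermite matrix is a sum of squares, although $\A(p)$ has no nonzero positive functional. So Question 4 of \cite{NT2} has a negative answer.
\end{corollary}

\begin{proof}
The condition on the Hermite matrix is semialgebraic, since the degrees of the squares are bounded. By \cite[Theorem 1.6]{NPT} it holds whenever some $p^r$ has a representation of size $3r$. Apply Theorem \ref{C}.
\end{proof}

\section{A criterion in terms of periods}\label{periods}

So far we know that $a/b$ is approximately $(s+1)/(s-1)$ for any representation. Hodge theory turns this into an exact equation. We now let $G$ vary in a fixed open ball $\mathbb B$ of the complex space $R_3$, which contains $tG_1$ for $|t|\leq4$. Let $V_G\subseteq\mathbb P^5(\C)$ be the zero set of $h_{\eps,G}$, and $H$ its hyperplane class.

\begin{lemma}\label{bundles}
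There is a constant $c>0$ such that the following holds for small $\eps$. On each $V_G$ there are topological complex vector bundles $\mathcal K_\pm$ of rank two, depending continuously on $(\eps,G)$. Put $\gamma_\pm=2\ch_2(\mathcal K_\pm)\in H^4(V_G,\Z)$, and let $V_G$ be smooth.
\begin{itemize}
\item[(i)] If $MN=NM=h_{\eps,G}$ for a linear pencil with $\|M-M_{a,b}\|\leq c\eps$, then $a\gamma_++b\gamma_-$ has Hodge type $(2,2)$.
\item[(ii)] None of $\gamma_+$, $\gamma_-$ and $\gamma_++\gamma_-$ is a rational multiple of $H^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be a complex symmetric matrix of norm one. The matrix $M_\pm(X)(1\otimes\sigma_2)$ is skew-symmetric. So the singular values of $M_\pm(X)$ come in pairs $\nu_1\geq\nu_2\geq\nu_3$, and
$$\nu_1\nu_2\nu_3=|h_{\eps,\pm G_1}(X)|,\qquad\nu_1\nu_2=\|N_\pm(X)\|.$$
We saw in the proof of Proposition \ref{first}(iv) that
$$N_\pm=X^\#\otimes1\mp i\eps\sum_j[Xw_{f_j}]\otimes\sigma_j+O(\eps^2).$$
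If $X^\#=0$, then $X=vv^t$ and $Xw_{f_j}=f_j(v)v$. By Lemma \ref{data}, the matrix $X^\#$ and the vectors $Xw_{f_j}$ thus have no common zero. Hence $\nu_1\nu_2$, and with it $\nu_2$, is at least a fixed positive multiple of $\eps$. On $V_G$ we have $h_{\eps,\pm G_1}=O(\eps^3)$, so $\nu_3=O(\eps^2)$. Because of this gap, the eigenspaces of $M_\pm(X)^*M_\pm(X)$ for the eigenvalue $\nu_3^2$ form bundles $\mathcal K_\pm$ of rank two.

(i) The cokernel of a matrix factorization is a maximal Cohen--Macaulay module. On the smooth hypersurface $V_G$ it is locally free, and its rank is the multiplicity $r=2(a+b)$ of $h_{\eps,G}$ in $\det M$. So $\ker M$ is an algebraic vector bundle of rank $r$ on $V_G$. For small $c$, the lower bound on $\nu_2$ shows that no nonzero vector in $\ker M(X)$ is orthogonal to $\mathcal K_+^{\oplus a}\oplus\mathcal K_-^{\oplus b}$. Orthogonal projection is therefore an isomorphism between these two bundles. Hence $a\gamma_++b\gamma_-=2\ch_2(\ker M)$ is an algebraic class.

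(ii) In the situation of (i), the dual of $\ker M$ is the cokernel of $M^t\colon\mathcal O(-1)^{3r}\to\mathcal O^{3r}$ on $\mathbb P^5$. By the Grothendieck--Riemann--Roch theorem, its Chern character pushes forward to
$$3r(1-e^{-H})\frac{3H}{1-e^{-3H}}=3rH\Bigl(1+H+\frac{H^2}6+\cdots\Bigr).$$
So $2\ch_2(\ker M)\cdot H^2=r$. Apply this to a sufficiently small perturbation of $M_\pm$ with smooth Pfaffian, among the pencils with values in $\Her_3(\mathbb H)\otimes\C$. We get $\gamma_\pm\cdot H^2=2$ for some $G$ close to $\pm G_1$. The smooth members of the family are parametrized by a connected set, so this holds for all of them. Our three classes thus have degrees $2$, $2$ and $4$. But $H^4=3$ is squarefree, so an integral class in $\mathbb QH^2$ lies in $\Z H^2$, and its degree is divisible by three.
\end{proof}

A smooth cubic fourfold $\{h=0\}$ has $H^{4,0}=0$. The space $H^{3,1}$ is spanned by the residue $\omega$ of $\mu/h^2$, where $\mu$ is the standard homogeneous volume form of $\mathbb P^5$ \cite{Gr}. So an integral class has type $(2,2)$ if and only if it is orthogonal to $\omega$. The periods
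$$\Pi_\pm(G)=\int_{V_G}\gamma_\pm\wedge\omega$$
are holomorphic in $G$ wherever $V_G$ is smooth. Define
$$\rho_\eps=-\frac{\Pi_-}{\Pi_+},\qquad\theta=\frac{\rho_\eps}{1+\rho_\eps}=\frac{\Pi_-}{\Pi_--\Pi_+},\qquad\rho_0=\frac{s+1}{s-1}.$$
If $\Pi_\pm\neq0$, the conclusion of Lemma \ref{bundles}(i) says that $\rho_\eps(G)=a/b$.

\begin{proposition}\label{limit}
There is a complex ball $B\subseteq\mathbb B$ with real center, on which $3<\operatorname{Re}s<4$, with the following properties. For small $\eps$, all $V_G$ with $G\in B$ are smooth, and $\Pi_+$, $\Pi_-$ have no zero in $B$. As $\eps\to0$, the functions $\rho_\eps$ converge to $\rho_0$ locally uniformly on $B$.
\end{proposition}

\begin{proof}
We use a theorem of Hassett \cite{Ha}. For each integer $\delta>0$, consider the smooth cubic fourfolds whose lattice of integral $(2,2)$-classes has a saturated sublattice of rank two and discriminant $\delta$ containing $H^2$. They form an algebraic divisor in the moduli space, or the empty set.

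The self-intersection numbers of the three classes in Lemma \ref{bundles}(ii) do not depend on $(\eps,G)$, by connectedness. If one of these classes has type $(2,2)$, then $V_G$ therefore lies on one of finitely many fixed Hassett divisors. So there is a nonzero polynomial $\Delta$ on $R_3$, independent of $\eps$, such that $\Delta(h_{\eps,G})\neq0$ implies that $V_G$ is smooth and that $\Pi_+$, $\Pi_-$ and $\Pi_++\Pi_-$ do not vanish at $G$.

Write $\Delta(h_{\eps,G})=\eps^k(\Delta_0(G)+O(\eps))$ with a nonzero polynomial $\Delta_0$. Choose $B$ with real center, such that $3<\operatorname{Re}s<4$ and $\Delta_0\neq0$ on its closure. For small $\eps$, the function $\rho_\eps$ is holomorphic on $B$ and omits the values $0$ and $1$. By Montel's theorem these functions form a normal family.

Let $G\in B$ be real with $s(G)$ rational. Then $\rho_0(G)=a/b$ for a balanced pair. Corollary \ref{exist} and Lemma \ref{bundles}(i) give points $G_\eps\to G$ with $\rho_\eps(G_\eps)=a/b$. So every limit of the $\rho_\eps$ agrees with $\rho_0$ on a dense set of real points of $B$, and hence everywhere.
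\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Let $G_*$ be the center of $B$. Consider the real convex sets
$$B_\tau=\{G_*+G'+tG_1\mid s(G')=0,\ \|G'\|<\tau,\ |t|<\tau\},$$
and fix $\tau>0$ with $\overline{B_{3\tau}}\subseteq B$. Note that $\partial\rho_0/\partial t<0$. Now fix $\eps$ so small that the following statements hold.
\begin{itemize}
\item[(a)] $\operatorname{Re}\partial\rho_\eps/\partial t<0$ on $B_{3\tau}$, and $\operatorname{Re}\rho_\eps(B_\tau)\subseteq\rho_0(B_{2\tau})$.
\item[(b)] Corollary \ref{exist} applies to all balanced pairs and all $G\in B_{2\tau}$ with $s(G)=s_0$, with $|t|<\tau$ and $\|M-M_{a,b}\|\leq c\eps$.
\item[(c)] For $G\in B_{3\tau}$, every finite dimensional factorization of $h_{\eps,G}$ satisfies $\|M-M_{a,b}\|\leq c\eps$ after a congruence, for some $a,b\geq0$.
\end{itemize}
Here $c$ is the constant from Lemma \ref{bundles}. These choices are possible by Proposition \ref{limit}, Corollary \ref{exist} and Proposition \ref{nec}(i), respectively.

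Let $G\in B_\tau$, and let $L$ be the segment in which the line $G+\R G_1$ meets $B_{3\tau}$. Let $a,b$ be positive integers with $a/b\in\rho_0(B_{2\tau})$. By (b) and Lemma \ref{bundles}(i), there is a point of $L$ at which $\rho_\eps=a/b$ and at which the power with exponent $2(a+b)$ has a determinantal representation. In particular, the analytic function $\operatorname{Im}\rho_\eps$ has infinitely many zeros on $\overline L$, so it vanishes there. By (a), $\rho_\eps$ is strictly decreasing on $L$. The point just found is thus the only point of $L$ with $\rho_\eps=a/b$.

Write $p=p_{\eps,G}$. Suppose that $r/2$ and $a=r\theta(G)/2$ are integers, and put $b=r/2-a$. Then $\rho_\eps(G)=a/b$, and this number lies in $\rho_0(B_{2\tau})$ by (a). By the preceding paragraph, $p^r$ has a determinantal representation. Conversely, suppose that $p^r$ has one. By Lemma \ref{fact}, there is a factorization on $\C^{3r}$. By (c) and Lemma \ref{bundles}(i), we get $r=2(a+b)$ and $a\Pi_++b\Pi_-=0$ for some integers $a,b$. So $\theta(G)=a/(a+b)$, and $r\theta(G)/2=a$ is an integer.

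The map $G\mapsto p_{\eps,G}$ is a submersion. Let $U$ be the image of $B_\tau$. The fibres in $B_\tau$ are segments along which $h_{\eps,G}$ is only rescaled, and this does not change the quotient of the periods. So $\theta$ descends to a real analytic function $U\to(0,1)$. By (a) it has no critical points. In particular, the points with rational $\theta$ are dense in $U$. Since being a real zero polynomial is a closed condition, $U$ consists of real zero cubics.

Finally, write $p\in U$ as a limit of cubics $p_m\in U$ with rational $\theta$. Each $\A(p_m)$ has a finite dimensional representation, and the generators are uniformly bounded in these representations. The normalized traces define tracial states on $\C\langle z_1,\ldots,z_5\rangle$. A subsequence converges pointwise. The limit vanishes on the ideal that defines $\A(p)$, because the relations depend continuously on $p$.
\end{proof}

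\begin{remark}
If $p\in U$ and $\theta(p)$ is irrational, then $\A(p)$ has no finite dimensional $*$-representation, by \cite[Theorem 4.3]{NT1}. An extreme tracial state therefore generates a factor of type $\mathrm{II}_1$. So for almost every $p\in U$, the Clifford relations have a self-adjoint solution in a $\mathrm{II}_1$ factor, but none in matrices.
\end{remark}

\end{document}
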